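\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ceil}[1]{\lceil #1\rceil}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{LocalKMeans at the Centralized Error Rate:\\ The Cost of Local Iterations in Lloyd's Algorithm}
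\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
LocalKMeans runs Lloyd's algorithm on $m$ machines, each holding $n$ points in $\R^d$, and averages the centers once every $L$ steps. Its existing analysis (Vardhan, Zhu, Ghosh and Mazumdar, 2025) needs a signal-to-noise ratio that grows like $\sqrt{d/n}$, and gives a misclustering error that is only polynomially small. We remove both losses for Gaussian mixtures. For two symmetric clusters, the algorithm attains the optimal error $\exp(-(1-o(1))\norm{\theta^\star}^2/2\sigma^2)$ under the signal-to-noise condition of centralized Lloyd's. This holds for every $L$ and every local sample size, and takes $\mathcal O(\log\log mn)$ rounds of communication. For $K$ clusters we prove an exponential bound that allows arbitrarily heterogeneous machines. Lower bounds identify three costs that local steps do have: they come from local imbalance, from very small local clusters, and from non-Gaussian noise in high dimension. The main tool is a stability bound for Lloyd's iterations that depends neither on the dimension nor on the number of steps.
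\end{abstract}

\section{Introduction}

When data are spread over many machines, communication is often more expensive than computation. A standard remedy is to let each machine take several \emph{local steps} between synchronizations. For gradient methods this has an extensive theory \citep{stich,scaffold}, in which a small step size keeps the machines from drifting apart.

Lloyd's algorithm for $K$-means \citep{lloyd} has no step size. \citet{vzgm} studied its local-step version, LocalKMeans, on mixture models. Their guarantee is weaker than the centralized guarantee of \citet{luzhou} in two ways. The signal must be strong enough for one machine to estimate the centers by itself, and the final error decays polynomially rather than exponentially in the signal-to-noise ratio (SNR). They interpret the stronger SNR requirement as the cost of local steps. They leave open whether the final error can be improved and whether heterogeneous machines can be handled.

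We answer both questions for the same algorithm, and we determine when the extra SNR is needed.

\textbf{Notation:} We write $[m]=\{1,\dots,m\}$ and $N=mn$. The norm $\norm{\cdot}$ is Euclidean for vectors and spectral for matrices, and $\norm{\cdot}_F$ is the Frobenius norm. A random vector $w$ is $subG(\sigma^2)$ if $\E e^{\ip vw}\le e^{\sigma^2\norm v^2/2}$ for all $v$. No constants are hidden inside $\exp(\cdot)$.

\subsection{Statistical Model}\label{sec:model}

Machine $i\in[m]$ holds the points
\[
x_{i,j}=\theta_{z_{i,j}}+w_{i,j},\qquad j\in[n].
\]
The labels $z_{i,j}$ are fixed and the noise vectors are independent and $subG(\sigma^2)$. Rescaling does not affect the algorithm, so \emph{we take $\sigma=1$ throughout}. The misclustering error at time $t$ is $A^{(t)}=N^{-1}\sum_{i,j}\I\{\hat z^{(t)}_{i,j}\ne z_{i,j}\}$.

\textbf{Symmetric $2$-cluster case:} Here $z_{i,j}\in\{\pm1\}$, $\theta_{\pm1}=\pm\theta^\star$ and $w_{i,j}\sim\cN(0,I_d)$. The SNR of \citet{luzhou} and \citet{vzgm} is
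\[
r=\norm{\theta^\star}\big/\sqrt{1+9d/N}.
\]

\textbf{$K$-cluster case:} Here $z_{i,j}\in[K]$ with $K\ge2$. The distances between distinct centers lie in $[\Gamma,\lambda\Gamma]$, where $\Gamma$ is the smallest of them. The smallest cluster has $\alpha N\ge1$ points. The SNR in the earlier papers is $r_K=\Gamma\sqrt{\alpha/(1+Kd/N)}$. Let $\nu^\star_{k,i}$ be the number of points of cluster $k$ on machine $i$; it may be zero. We describe the split of the data by
\[
\nu=\max\Big\{1,\min_{k,i}\nu^\star_{k,i}\Big\},\qquad
\kappa=\frac n\nu,\qquad
D=\frac{Kd}{\nu\max\{1,\alpha m\}},\qquad
\omega=\max_{i,\,k\ne l}\Big(\frac2{\nu^\star_{l,i}}-\frac6{\nu^\star_{k,i}}\Big)_+ .
\]
The last maximum runs over clusters that are present on machine $i$, and is $0$ if there is no such pair.

The parameter $\kappa\le n$ measures local imbalance. The parameter $D$ is at most $(K\kappa/\alpha)\,d/N$, so it scales with $d/(mn)$ rather than $d/n$. The correction $\omega$ is at most $2/\nu$. It is zero if on each machine the clusters present have sizes within a factor $3$ of each other.

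\textbf{Baselines:} As in \citet{vzgm}, we compare with \emph{centralized Lloyd's} ($L=1$) and with \emph{Lloyd's without aggregation}.

\subsection{Main Contributions}

\textbf{Symmetric $2$-clusters:} If $r$ and $N$ exceed a constant, LocalKMeans reaches the optimal error exponent $\norm{\theta^\star}^2/2$, up to a factor $1-\delta$, for every $L$ (Theorem~\ref{thm:2}). No relation between $n$ and $d$, or between $n$ and $m$, is needed. Table~\ref{tab} compares this with earlier results.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
 & Conditions & Final error & Time\\
\midrule
\citet{luzhou} & $r\gtrsim1$, $L=1$ & $e^{-(1-\delta)\norm{\theta^\star}^2/2}$ & $\mathcal O(\log N)$ rounds\\
\citet{vzgm} & $r^2\gtrsim1+\frac dn$, $n\gtrsim\log m$ & $\frac{1+d/n}{r^2}+e^{-cn}$ & $\mathcal O(L+\log N)$ steps\\
Theorem~\ref{thm:2}(a) & $r\gtrsim1$ & $e^{-(1-\delta)\norm{\theta^\star}^2/2}$ & $\mathcal O(\log\log N)$ rounds\\
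Theorem~\ref{thm:2}(b) & $\norm{\theta^\star}^2\gtrsim1+\frac dn$ & $e^{-(1-\delta)\norm{\theta^\star}^2/2}$ & $L+\mathcal O(\log\log N)$ steps\\
\bottomrule
\end{tabular}
\caption{Two symmetric clusters, with $N$ large and $\delta>0$ an arbitrary constant. A round is $L$ steps.}\label{tab}
\end{table}

\textbf{$K$-clusters:} For Gaussian noise, and initial centers within a fixed fraction of $\Gamma/2$ of the truth, the condition $\Gamma^2\gtrsim\log(K\kappa/\alpha)+D$ gives error $\exp(-(1-\delta)\Gamma^2/(8+\omega))$ (Theorem~\ref{thm:K}). Machines may lack some clusters entirely. For general sub-Gaussian noise the same bound holds if also $\Gamma^2\gtrsim Kd/\nu$. The theorem covers the setting of \citet[Theorem~3.4]{vzgm}, where the error bound is of order at least $K\max\{1,d/n\}/(\alpha r_K^2)$.

\textbf{Lower Bounds:} Section~\ref{sec:lower} shows that three features of Theorem~\ref{thm:K} belong to the algorithm itself. Imbalance produces a sharp threshold at $\Gamma^2=8\log\kappa$. The constant $8+\omega$ is exact. For some sub-Gaussian noise, the condition $\Gamma^2\gtrsim d/n$ is necessary however many machines there are.

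\textbf{Proof Techniques:} When $d/n$ is large, the local centers are far from the true ones and from each other, so we do not track them. We track the local $K$-means objective. High dimension makes this objective fluctuate more from one labeling to another. It also forces the objective to drop by more whenever a label changes, and the second effect is the larger. As a result, any number of local steps multiplies the error by at most a constant, up to an exponentially small term. An aggregated step squares the error, which more than makes up for this.

\subsection{Related Works}

\begin{algorithm}[t]
\caption{LocalKMeans \citep{vzgm}}\label{alg}
\begin{algorithmic}
\REQUIRE Initial centers $\{\hat\theta^{(0)}_k\}$, number of local steps $L$.
\FOR{$t=0,1,2,\dots$}
\IF{$t=0$}
\STATE Every machine uses the initial centers.
\ELSIF{$L$ divides $t$}
\STATE The server averages the local cluster means, weighted by local cluster sizes. Every machine uses these averages as its centers.
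\ELSE
\STATE Every machine uses its own cluster means as its centers.
\ENDIF
\STATE Machine $i$ sets $\hat z^{(t+1)}_{i,j}$ to the label of the center nearest to $x_{i,j}$, for all $j\in[n]$, and recomputes its cluster sizes and means.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{Clustering with KMeans:} \citet{luzhou} proved that centralized Lloyd's reaches the minimax error after $\mathcal O(\log N)$ steps, and \citet{gaozhang} placed this in a general framework. We use their idea of separating the points that are misclassified even by the true centers from the rest. Counting the points that correlate with a data-dependent direction is a device found also in \citet{av}. \citet{ndaoud} found the minimax rate for two clusters in every dimension, using a modified centralized iteration. \citet{lederman} showed that in very high dimension the pull of each point on its own centroid makes almost every partition a fixed point. That same effect is what protects local steps, and we quantify it in all dimensions.

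Two of our ideas have ancestors in the theory of Hopfield networks. \citet{newman} trapped the dynamics behind an energy barrier by a union bound over a Hamming sphere, and \citet{kp} proved convergence in $\mathcal O(\log\log N)$ steps. A barrier alone does not suffice here in high dimension. We also need the energy dissipated along the path.

\textbf{Unsupervised Distributed Learning:} \citet{dennis} analyze a one-shot federated clustering method, and \citet{tian} and \citet{tao} analyze federated EM algorithms. To our knowledge, \citet{vzgm} is the only earlier misclustering guarantee for Lloyd's algorithm with periodic averaging.

\textbf{Conventions.} Algorithm~\ref{alg} states the method. Round $R$ consists of the times $(R-1)L<t\le RL$. In the symmetric case, as in \citet{vzgm}, the local centers are $\pm n^{-1}\sum_j\hat z^{(t)}_{i,j}x_{i,j}$ and the server takes their plain average. A cluster that is empty on a machine has no mean there, and that machine skips it until the next aggregation. For our upper bounds this convention matters only if some $\nu^\star_{k,i}=0$. Ties go to the smaller label.

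\textbf{Organization.} Section~\ref{sec:2} treats two symmetric clusters and explains the proof. Section~\ref{sec:K} treats $K$ clusters, and Section~\ref{sec:lower} gives the lower bounds. All proofs are in the appendices.

\section{LocalKMeans on $2$ symmetric clusters}\label{sec:2}

Fix $\delta\in(0,1)$. In this section $c,\eta,C_1,C$ are positive constants that depend only on $\delta$, with $C$ sufficiently large.

\begin{assumption}[Initialization]\label{as:2}
$\hat\theta^{(0)}=N^{-1}\sum_{i,j}\hat z^{(0)}_{i,j}x_{i,j}$ for labels with $A^{(0)}\le\frac12-\frac2r$.
\end{assumption}

The initial labels may depend on the data. The assumption is weaker than the requirement $A^{(0)}\le\frac12-\frac1{\sqrt N}-\frac{2.56+\sqrt{\log r}}r$ of \citet{vzgm}. We measure progress over a whole round.

\begin{lemma}[Single-round progress]\label{lem:round2}
Suppose $r\ge C$ and $N\ge C$. There is a random variable $\Phi\ge0$, not depending on $L$ or on the initialization, with $\E\Phi\le C_1e^{-(1-\delta)\norm{\theta^\star}^2/2}$ and the following property. If $\tau>0$ is a multiple of $L$ and $A^{(\tau)}\le\eta$, then
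\[
A^{(t)}\le\Phi+\frac{C_1d}{N\norm{\theta^\star}^2}\big(A^{(\tau)}\big)^2\qquad\text{for all }\tau<t\le\tau+L .
\]
\end{lemma}

Neither $L$ nor $d/n$ appears in these bounds.

\paragraph{Proof Sketch.} An aggregated step is a centralized Lloyd step on the current labels, and Lemma~\ref{lem:step} shows that it squares the error. The difficulty lies in the $L-1$ local steps that follow. In high dimension they need not correct any mistake, so a bound for one step could compound $L$ times.

Let $J$ be the $K$-means objective on one machine. Suppose that local steps lead from a labeling $a$ with far fewer than $q$ errors to a labeling $b$ with $q$ errors. Put $\dist(a,b)=\frac4n\#\{j:a_j\ne b_j\}$. Each changed label moves the center by a vector of squared length about $4d/n^2$ or more. Up to lower-order terms, this forces
\[
J(a)-J(b)\ge0.8\,d\dist(a,b).
\]
On the other hand, a Gaussian integral for a fixed pair $(a,b)$ gives
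\[
\log\E e^{(J(a)-J(b))/4}\le-(1-\delta)\,q\,\norm{\theta^\star}^2/2+d\dist(a,b)/7 .
\]
Since $0.8/4>1/7$, the dimension drops out of the Chernoff bound. The union bound is over the two endpoints only, so the number of steps drops out too.

\paragraph{Unrolling the recursion.} The first round brings the error down to $\mathcal O(r^{-2})$. Iterating Lemma~\ref{lem:round2} then gives doubly exponential convergence.

\begin{theorem}[Final Error]\label{thm:2}
Suppose $r\ge C$ and $N\ge C$. With probability at least $1-e^{-c\norm{\theta^\star}^2}-e^{-N/2}$, the following hold for every $L\ge1$ and every initialization satisfying Assumption~\ref{as:2}.
\begin{enumerate}
\item[(a)] For all $t\ge1$, with $R=\ceil{t/L}$ and $C_1/r^2\le\frac12$,
\[
A^{(t)}\le\exp\Big(-(1-\delta)\frac{\norm{\theta^\star}^2}2\Big)+\Big(\frac{C_1}{r^2}\Big)^{2^{R-1}} .
\]
\item[(b)] If also $\norm{\theta^\star}^2\ge Cd/n$, then for $t>L$ the second term can be replaced by $2^{-2^{t-L}}$.
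\end{enumerate}
\end{theorem}

\begin{remark}[Number of rounds]\label{rem:rounds}
Since $NA^{(t)}$ is an integer, a second term of size at most $1/(2N)$ can be dropped at the cost of doubling the first. Hence $1+\ceil{\log_2\log_22N}$ rounds always suffice. In case (b), $L+\ceil{\log_2\log_22N}$ steps suffice, so a single aggregation is enough once $L\ge\log_2\log_22N$.
\end{remark}

\subsection{Comparisons to Baselines}

The conditions $r\ge C$ and $N\ge C$ are those of the centralized result \citep[Theorem~3.1]{luzhou}. The exponent cannot be improved: with uniformly random labels, even a rule that knows $\theta^\star$ errs on each point with probability $\exp(-(1+o(1))\norm{\theta^\star}^2/2)$.

Part (a) gives $\E A^{(t)}=\mathcal O(r^{-2}+e^{-N/2})$ from the first step onward. By Markov's inequality this already contains the final bound of \citet[Theorem~2.5]{vzgm}. To see the gain in the hypotheses, take $d=N$. Their theorem then needs $\norm{\theta^\star}^2\gtrsim m$, and so does the guarantee for Lloyd's without aggregation obtained by applying \citet{luzhou} on each machine. Theorem~\ref{thm:2} needs only $\norm{\theta^\star}\gtrsim1$.

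\section{LocalKMeans on $K$ clusters}\label{sec:K}

Now the constants depend only on $\delta\in(0,1)$ and an upper bound on $\lambda$.

\begin{assumption}[Initialization]\label{as:K}
$\Lambda^{(0)}:=\max_k\norm{\hat\theta^{(0)}_k-\theta_k}/\Gamma\le\frac12-\epsilon$, where $0<\epsilon\le\frac12$.
\end{assumption}

\begin{assumption}[Noise]\label{as:noise}
At least one of the following holds.
\begin{itemize}
\item[(G)] The noise vectors are $\cN(0,\Sigma)$ for a common covariance $\Sigma\preceq I_d$.
\item[(S)] The local signal is strong: $\Gamma^2\ge CKd/\nu$.
\end{itemize}
\end{assumption}

\begin{lemma}[Single-round progress]\label{lem:roundK}
Suppose Assumption~\ref{as:noise} holds, $\alpha N\ge C$, and $\Gamma^2\ge\log(K\kappa/\alpha)+C(1+D)$. There is a random variable $\Phi\ge0$, not depending on $L$ or on the initialization, with
\[
\E\Phi\le C_1K^2\kappa\exp\Big(-\frac{(1-\delta)\Gamma^2}{8+\omega}\Big)
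\]
and the following property. If $\tau>0$ is a multiple of $L$ and $A^{(\tau)}\le\eta\alpha$, then
\[
A^{(t)}\le\Phi+\frac{C_1D}{\alpha\Gamma^2}\big(A^{(\tau)}\big)^2\qquad\text{for all }\tau<t\le\tau+L .
\]
The same holds for $\tau=0$ if the initial centers are the cluster means of labels $\hat z^{(0)}$.
\end{lemma}

\begin{theorem}[Final Error]\label{thm:K}
Suppose Assumption~\ref{as:noise} holds, $\alpha N\ge C$, and
\begin{equation}\label{eq:snr}
\epsilon^2\Gamma^2\ge C\big(\log(K\kappa/\alpha)+D\big).
\end{equation}
Then $\rho:=C_1D/(\epsilon\Gamma)^2+e^{-\epsilon^2\Gamma^2/256}$ is at most $\frac12$. With probability at least $1-e^{-c\epsilon^2\Gamma^2}$, the following hold for every $L\ge1$ and every initialization satisfying Assumption~\ref{as:K}.
\begin{enumerate}
\item[(a)] For all $t\ge1$, with $R=\ceil{t/L}$,
\[
A^{(t)}\le\exp\Big(-\frac{(1-\delta)\Gamma^2}{8+\omega}\Big)+\rho^{2^{R-1}} .
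\]
\item[(b)] Under (S), for $t>L$ the second term can be replaced by $2^{-2^{t-L}}$.
\end{enumerate}
\end{theorem}

Remark~\ref{rem:rounds} applies unchanged. When $\omega=0$ or $\nu\to\infty$, the exponent is the centralized minimax exponent $\Gamma^2/8$ \citep[Theorem~3.3]{luzhou}.

Appendix~\ref{app:compare} checks that the hypotheses of \citet[Theorem~3.4]{vzgm} imply those of part (b). In their setting, Theorem~\ref{thm:K} therefore replaces a polynomial error by an exponential one, and $\mathcal O(L+\log N)$ steps by $L+\mathcal O(\log\log N)$.

For Gaussian noise and constant $\epsilon$, the theorem goes well beyond that setting. If $\alpha\asymp1/K$ and $\kappa\asymp K$, then \eqref{eq:snr} follows from the centralized condition $r_K\gtrsim\sqrt K$ of \citet[Theorem~3.2]{luzhou}. For a completely arbitrary split of the clusters among machines, $\Gamma^2\gtrsim\log(n/\alpha)+Kd/(\alpha m)$ suffices, and the exponent is at least $(1-\delta)\Gamma^2/10$.

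\section{Lower Bounds}\label{sec:lower}

All three examples use the $K$-cluster algorithm with $K=2$. The first shows that $\log\kappa$ must appear in \eqref{eq:snr}, and locates the threshold exactly.

\begin{proposition}[Local imbalance]\label{prop:kappa}
Let $d=1$ and $m=2$, with $\cN(0,1)$ noise. Machine $1$ has $n-\nu$ points of cluster $1$ and $\nu$ points of cluster $2$, and machine $2$ has the reverse. Fix $\delta\in(0,1)$, $\Gamma\ge C(\delta)$ and an integer $\kappa\ge2$, and let $n=\kappa\nu\to\infty$.
\begin{enumerate}
\item[(a)] Let $\kappa\le e^{(1-\delta)\Gamma^2/8}$. There is $c=c(\delta)>0$ such that, for large $n$, with probability at least $1-e^{-c\Gamma^2}$, every run started from the means of labels with $A^{(0)}\le c$ has $A^{(t)}\le e^{-c\Gamma^2}$ for all $t\ge1$.
\item[(b)] Let $\kappa\ge e^{(1+\delta)\Gamma^2/8}$ and $L\ge2+\log_2\Gamma$. With probability tending to one, for every initialization, every round contains a time with $A^{(t)}\ge1/100$.
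\end{enumerate}
\end{proposition}

The pooled data in this example are perfectly balanced, so the failure in (b) is caused by the local steps.

\begin{proposition}[Small local clusters]\label{prop:omega}
Let $d=1$, with $\cN(0,1)$ noise. Every machine has $n_1$ points of cluster $1$ and $n_2\ge1$ points of cluster $2$, where $n_1>3n_2$. Thus $\omega=2/n_2-6/n_1>0$. Fix $\delta>0$ and $\Gamma\ge C(\delta,n_1,n_2)$. With probability tending to one as $m\to\infty$, for every initialization and every $t$ not divisible by $L$,
\[
A^{(t)}+A^{(t+1)}\ge\exp\Big(-\frac{(1+\delta)\Gamma^2}{8+\omega}\Big).
\]
\end{proposition}

\begin{proposition}[Non-Gaussian noise]\label{prop:subg}
Let each noise vector be $0$ or $\cN(0,I_d)$ with probability $\frac12$ each; this law is $subG(1)$. Every machine has $n/4$ points of cluster $1$ and $3n/4$ points of cluster $2$. There is an absolute constant $C$ such that the following holds if $n\ge C$, $\Gamma\ge1$ and $d\ge Cn\Gamma^2$. With probability at least $1-e^{-m/4}$, for every initialization and every $t$ not divisible by $L$,
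\[
A^{(t)}+A^{(t+1)}\ge1/200 .
\]
\end{proposition}

In the last example $\kappa=4$, $\alpha=1/4$, and $D\to0$ as $m\to\infty$. So Assumption~\ref{as:noise} cannot be dropped. An SNR of order $\sqrt{d/n}$ is necessary over the whole sub-Gaussian class, although it is unnecessary for Gaussians.

\section{Conclusion}

On Gaussian mixtures with locally balanced clusters, local steps cost LocalKMeans neither SNR nor accuracy. In general they do have costs, and these come from heterogeneity and from the shape of the noise.

Our results have limits. We prove that local steps speed up convergence only under (S); without it we prove that they do no harm. The constants depend on $\lambda$, and we do not know the best dependence of $D$ on $K$, $\kappa$ and $\alpha$. Like the earlier guarantees, ours assume that a suitable initialization is supplied.

\appendix

\section{Proofs for Sections~\ref{sec:2} and~\ref{sec:K}}\label{app:upper}

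We treat both cases together. In the symmetric case (G) holds, and we set
\[
K=2,\quad\Gamma=2\norm{\theta^\star},\quad\lambda=\alpha=\kappa=1,\quad\nu=n,\quad\omega=0,\quad D=2d/N .
\]
The hypotheses of Lemma~\ref{lem:roundK} are in force throughout this appendix. In the symmetric case they follow from $r,N\ge C$, after enlarging $C$. In both cases
\[
\nu\le\alpha N,\qquad D\ge\frac{Kd}{\alpha N},\qquad K\le e^{\Gamma^2},\qquad 8\le8+\omega\le10 .
\]
We write $p=\exp(-(1-\delta)\Gamma^2/(8+\omega))$. We first choose $\eta\le\frac14$ small in terms of $\delta$ and $\lambda$, and put $\eta_0=\eta^2/4$. Numbered constants may depend on $\delta,\lambda,\eta$. The constant $C$ is chosen last.

A \emph{block} $B$ is either one machine or the full data set. It has $n_B$ points, indexed by $j$. Put $\nu_B=\nu$ for a machine and $\nu_B=\alpha N$ for the full block. The matrices $X=M+W$ have rows $x_j$, $\theta_{z_j}$ and $w_j$, and $W_S=\sum_{j\in S}w_j$. For a labeling $a$ of the block, let $H(a)=\#\{j:a_j\ne z_j\}$ and $S^a_k=\{j:a_j=k\}$. The centers of $a$ are $\hat\theta^a_k=X^\top u^a_k$, where
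\[
u^a_k=\mathbf 1_{S^a_k}/\abs{S^a_k}\quad\text{($K$ clusters)},\qquad u^a_{\pm1}=\pm a/n_B\quad\text{(symmetric case)}.
\]
A \emph{Lloyd step} replaces $a$ by the labeling that assigns each point to the nearest of these centers. The server's averages are the centers of the current labeling of the full block. So for $t>0$, the step $t\to t+1$ is a Lloyd step on the full block if $L$ divides $t$, and a Lloyd step on each machine otherwise. We write $H^{(t)}=NA^{(t)}$.

\subsection{Technical Lemmas}

\begin{lemma}\label{lem:subg}
If $g\in\R^\ell$ is $subG(1)$ and $0\le s<1$, then $\E e^{s\norm g^2/2}\le(1-s)^{-\ell/2}$. In particular, $\bP(\norm g^2\ge y)\le e^{\ell/2-y/4}$.
\end{lemma}
\begin{proof}
Write $e^{s\norm g^2/2}=\E_{g'}e^{\sqrt s\ip g{g'}}$ with $g'$ an independent standard Gaussian vector, and integrate over $g$ first. For the tail bound take $s=\frac12$.
\end{proof}

\begin{lemma}\label{lem:gauss}
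(i) If $g$ is a standard Gaussian vector and $Q$ is symmetric with $\norm Q<\frac12$, then
\[
\log\E e^{\ip vg+g^\top Qg}\le\tr Q+\frac{\norm Q_F^2+\norm v^2/2}{1-2\norm Q}.
\]
(ii) If $Y\sim\cN(y,\Sigma)$ with $\Sigma\preceq I$, then for $s,x\ge0$,
\[
\E e^{-s\norm Y^2}\le e^{-s\norm y^2/(1+2s)},\qquad\bP\big(\norm Y^2<0.9\tr\Sigma-10x\big)\le e^{-x}.
\]
\end{lemma}
\begin{proof}
The left side of (i) equals $-\frac12\log\det(I-2Q)+\frac12v^\top(I-2Q)^{-1}v$. Apply $-\frac12\log(1-2x)\le x+x^2/(1-2\abs x)$ to the eigenvalues of $Q$. For (ii),
\[
\E e^{-s\norm Y^2}=\det(I+2s\Sigma)^{-1/2}\exp\big(-s\,y^\top(I+2s\Sigma)^{-1}y\big).
\]
This gives the first bound. It is also at most $e^{-s(1-s)\tr\Sigma}$, and Markov's inequality with $s=0.1$ gives the second.
\end{proof}

\begin{lemma}\label{lem:count}
For real $0<x\le n_B$, a block has at most $(eKn_B/x)^x$ labelings with $H\le x$, and at most that many subsets of size at most $x$. If $x\ge Kn_Be^{-\Gamma^2}$, this number is at most $e^{2x\Gamma^2}$.
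\end{lemma}
\begin{proof}
With $\ell=Kn_B$, both counts are at most $\sum_{i\le x}\binom\ell i\le(\ell/x)^x(1+x/\ell)^\ell$. The last claim uses $\Gamma\ge1$.
\end{proof}

\begin{lemma}[{\citealp[Theorem~II.13]{ds}}]\label{lem:ds}
For an $\ell\times\ell'$ standard Gaussian matrix with $\ell\le\ell'$, and $x>0$, each of the events $s_{\max}>\sqrt{\ell'}+\sqrt\ell+x$ and $s_{\min}<\sqrt{\ell'}-\sqrt\ell-x$ for the extreme singular values has probability at most $e^{-x^2/2}$.
\end{lemma}

\subsection{Error of Centers}

For nonempty sets $S,S'$, expanding the square gives
\begin{equation}\label{eq:sym}
\Big\lVert\frac{\mathbf 1_S}{\abs S}-\frac{\mathbf 1_{S'}}{\abs{S'}}\Big\rVert^2=\frac{\abs{S\triangle S'}}{\abs S\,\abs{S'}} .
\end{equation}

\begin{lemma}\label{lem:centers}
If $\nu_B>1$ and $H(a)\le h\le\nu_B/2$, then for every $k$,
\[
\norm{u^a_k}_\infty=\norm{u^a_k}^2\le\frac2{\nu_B},\qquad\norm{u^a_k-u^z_k}\le\frac{2\sqrt h}{\nu_B},
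\]
\begin{equation}\label{eq:centers}
\hat\theta^a_k-\theta_k=\sum_j(u^a_k)_j(\theta_{z_j}-\theta_{a_j})+W^\top u^a_k .
\end{equation}
\end{lemma}
\begin{proof}
For $K$ clusters, $\abs{S^z_k}\ge\nu_B$ and $\abs{S^a_k}\ge\nu_B/2$, and we apply \eqref{eq:sym}. In the symmetric case $\nu_B=n_B$ and $\norm{a-z}^2=4H(a)$. In both cases $\sum_j(u^a_k)_j\theta_{a_j}=\theta_k$, which gives \eqref{eq:centers}.
\end{proof}

\subsection{Error in Labels}

Suppose that centers $\hat\theta_k$ satisfy $\max_k\norm{\hat\theta_k-\theta_k}\le\Lambda\Gamma$ with $\Lambda\le\frac12$. If a point $j$ with $z_j=k$ is assigned to $l\ne k$, then
\begin{equation}\label{eq:basic}
\ip{w_j}{\hat\theta_l-\hat\theta_k}\ge\tfrac12\big(\norm{\theta_k-\hat\theta_l}^2-\norm{\theta_k-\hat\theta_k}^2\big)\ge\big(\tfrac12-\Lambda\big)\norm{\theta_l-\theta_k}^2 .
\end{equation}

\begin{lemma}[First step]\label{lem:first}
Let $s=\epsilon^2\Gamma^2$. There is a random variable $F_0\ge0$ with $\E F_0\le7KNe^{-s/64}$ such that $H^{(1)}\le F_0+64Kd/s$ for all initial centers satisfying Assumption~\ref{as:K}.
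\end{lemma}
\begin{proof}
Let $Z$ count the points with $\ip{w_j}{\theta_l-\theta_{z_j}}\ge\frac\epsilon2\norm{\theta_l-\theta_{z_j}}^2$ for some $l\ne z_j$. Then $\E Z\le KNe^{-s/8}$. By \eqref{eq:basic}, every other misclustered point lies in one of the $2K$ sets
\[
\{j:\pm\ip{w_j}{\hat\theta^{(0)}_k-\theta_k}\ge\epsilon\Gamma^2/4\}.
\]
By Cauchy--Schwarz, every subset $S$ of such a set has $\norm{W_S}^2\ge s\abs S^2/4$.

Put $q=\ceil{32d/s+eNe^{-s/32}}$, and let $\cF$ be the event that some set of size $q$ satisfies this inequality. By Lemma~\ref{lem:subg},
\[
\bP(\cF)\le(eN/q)^qe^{d/2-sq/16}\le e^{sq/32+sq/64-sq/16}\le e^{-s/64}.
\]
Outside $\cF$, each of the $2K$ sets has at most $q-1$ elements. Take $F_0=Z+2eKNe^{-s/32}+N\I_{\cF}$.
\end{proof}

\begin{lemma}[Single-step progress]\label{lem:step}
Let $B$ be the full block, or let $B$ be a machine and assume (S) and $\eta\nu\ge1$. There is a random variable $F_B\ge0$ with $\E F_B\le4K^2n_Bp$ such that every Lloyd step $a\to b$ on $B$ with $H(a)\le\eta\nu_B$ satisfies
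\[
H(b)\le F_B+C_2\frac{Kd}{\Gamma^2}\Big(\frac{H(a)}{\nu_B}\Big)^2 .
\]
\end{lemma}
\begin{proof}
For large $C$, the hypotheses give $\eta\nu_B\ge1$, $d\le\eta\nu_B\Gamma^2$ and $Kn_Be^{-\Gamma^2}\le\eta\nu_B/2$. Hence $h_0:=\ceil{Kn_Be^{-\Gamma^2}}\le\eta\nu_B$.

\paragraph{A uniform event.} Let $C_0=80$. Let $\cE$ be the event that, for all integers $h_0\le h\le\eta\nu_B$, all sets with $\abs S\le h$, all labelings with $H(a)\le h$ and all $k$,
\begin{align}
\norm{W_S}^2&\le C_0h(d+h\Gamma^2),\label{E1}\\
\norm{W^\top u^a_k}^2&\le C_0(d+h\Gamma^2)/\nu_B,\label{E2}\\
\Big|\Big\langle W_S,\sum_{j\notin S}(u^z_k)_jw_j\Big\rangle\Big|&\le C_0\norm{W_S}\,\Gamma\sqrt{h/\nu_B},\label{E3}\\
\Big|\Big\langle W_S,\sum_{j\notin S}(u^a_k-u^z_k)_jw_j\Big\rangle\Big|&\le C_0\norm{W_S}\,\Gamma h/\nu_B.\label{E4}
\end{align}
Each instance fails with probability at most $2e^{-10h\Gamma^2}$. For \eqref{E1} and \eqref{E2} this follows from Lemmas~\ref{lem:subg} and~\ref{lem:centers}. For \eqref{E3} and \eqref{E4}, condition on the noise in $S$ and use the scalar sub-Gaussian tail bound with Lemma~\ref{lem:centers}. By Lemma~\ref{lem:count}, each line has at most $e^{5h\Gamma^2}$ instances for a given $h$. So $\bP(\cE^c)\le8\sum_{h\ge1}e^{-5h\Gamma^2}\le e^{-\Gamma^2}$.

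\paragraph{Typical points.} Call $j$ \emph{atypical} if $\ip{w_j}{\theta_l-\theta_k}\ge(\frac12-\frac\delta4)\norm{\theta_l-\theta_k}^2$ for some $k\ne l$. The number $Z$ of atypical points has mean at most $K^2n_Bp$. A typical point has $\abs{\ip{w_j}{\theta_l-\theta_k}}\le\lambda^2\Gamma^2/2$ for all $k,l$.

Work on $\cE$ and put $h=\max\{H(a),h_0\}$. By \eqref{eq:centers} and \eqref{E2}, the centers of $a$ are within $\Lambda\Gamma$ of the true ones, where $\Lambda=2\lambda\eta+\sqrt{2C_0\eta}$. If a typical point has $z_j=k$ and $b_j=l\ne k$, then \eqref{eq:basic} and \eqref{eq:centers} give, for small $\eta$,
\[
\ip{w_j}{W^\top(u^a_l-u^a_k)}\ge\big(\tfrac\delta4-\Lambda-2\lambda^2\eta\big)\Gamma^2\ge\delta\Gamma^2/5 .
\]
So the typical misclustered points are covered by the $2K$ sets $T=\{j:\pm\ip{w_j}{W^\top u^a_k}\ge\delta\Gamma^2/10\}$.

\paragraph{Bound on $\abs T$.} Suppose $\abs T\ge h_0$, and choose $S\subseteq T$ of size $q=\min\{\abs T,h\}\ge h_0$. Then $\abs{\ip{W_S}{W^\top u^a_k}}\ge\delta q\Gamma^2/10$. Split
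\[
W^\top u^a_k=\sum_{j\in S}(u^a_k)_jw_j+\sum_{j\notin S}(u^z_k)_jw_j+\sum_{j\notin S}(u^a_k-u^z_k)_jw_j .
\]
The first sum has norm at most $(4/\nu_B)\max_{S'\subseteq S}\norm{W_{S'}}$, because a convex function on the cube $[-2/\nu_B,2/\nu_B]^S$ is maximized at a vertex. Apply \eqref{E1} and \eqref{E3} at level $q$, and \eqref{E4} at level $h$. Dividing by $q\Gamma^2$ and using $d+q\Gamma^2\le2\eta\nu_B\Gamma^2$, we get
\[
\frac\delta{10}\le8C_0\eta+C_0^{3/2}\sqrt{2\eta}+C_0^{3/2}\frac h{\nu_B}\Big(1+\sqrt{\frac d{q\Gamma^2}}\Big).
\]
Since $h/\nu_B\le\eta$, the terms without $d$ add up to at most $\delta/20$ for small $\eta$. With $C'=400C_0^3/\delta^2$ and $\eta$ small, it follows that
\[
q\le C'\frac d{\Gamma^2}\Big(\frac h{\nu_B}\Big)^2\le C'\eta^2h<h .
\]
Therefore $q=\abs T$. Also $h>h_0$, so $h=H(a)$. Whether or not $\abs T\ge h_0$, we obtain
\[
\abs T\le h_0-1+C'\frac d{\Gamma^2}\Big(\frac{H(a)}{\nu_B}\Big)^2 .
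\]
Take $C_2=2C'$ and $F_B=Z+2K(h_0-1)+n_B\I_{\cE^c}$.
\end{proof}

We write $F_{\rm all}$ and $F_i$ for $F_B$ on the full block and on machine $i$.

\subsection{Stability of Local Steps}

In this subsection the block is one machine. In the $K$-cluster case its true cluster sizes are $n_k=\abs{S^z_k}$. The first lemma handles small $\nu$.

\begin{lemma}[The true labeling is a fixed point]\label{lem:fixed}
Assume (G), or assume (S) and $\eta\nu<1$. A Lloyd step from $z$ changes some label with probability at most $Knp$.
\end{lemma}
\begin{proof}
Fix $j$ with $z_j=k$, and a label $l\ne k$ that has a center. Put $v_1=\hat\theta^z_k-\hat\theta^z_l$ and $v_2=x_j-\hat\theta^z_k$. The point can move to $l$ only if
\begin{equation}\label{eq:move}
\norm{v_1}^2+2\ip{v_1}{v_2}\le0 .
\end{equation}
With $\mathbf e_j$ the $j$th basis vector, $v_1=\theta_k-\theta_l+W^\top(u^z_k-u^z_l)$ and $v_2=W^\top(\mathbf e_j-u^z_k)$. The two coefficient vectors are orthogonal. For $K$ clusters their squared norms are $s_1^2=1/n_k+1/n_l$ and $s_2^2=1-1/n_k$. In the symmetric case they are $s_1^2=4/n$ and $s_2^2=1-1/n$. In both cases
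\[
2s_1^2+8s_2^2\le8+\omega .
\]

Under (G), $v_1$ and $v_2$ are independent. If $s_2=0$, then \eqref{eq:move} means $v_1=0$, which has probability zero. Otherwise, condition on $v_1$ and apply Lemma~\ref{lem:gauss}(ii) to $v_1/s_1$. The probability of \eqref{eq:move} is at most
\[
\E e^{-\norm{v_1}^2/(8s_2^2)}\le e^{-\Gamma^2/(2s_1^2+8s_2^2)}\le p .
\]

Under (S), let $g=\big((v_1-\E v_1)/s_1,\ v_2/s_2\big)\in\R^{2d}$, with second half zero if $s_2=0$. By orthogonality, $g$ is $subG(1)$. Inequality \eqref{eq:move} implies $\norm{v_1}\le2\norm{v_2}$, and hence $\Gamma\le\sqrt{s_1^2+4s_2^2}\,\norm g$. By Lemma~\ref{lem:subg} with $s=1-\delta/2$, this has probability at most $(2/\delta)^de^{-(1-\delta/2)\Gamma^2/(8+\omega)}$. That is at most $p$ for large $C$, because $d\le\Gamma^2/(C\eta)$.

A union bound over $j$ and $l$ finishes the proof.
\end{proof}

The next lemma is the main step. It involves no condition on $d$.

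\begin{lemma}[Escape probability]\label{lem:escape}
Assume (G). Let $\cF_q$ be the event that some sequence of Lloyd steps, of any length, starts with at most $\eta q$ errors and reaches at least $q$ errors. For integers $q$ with $Kne^{-\Gamma^2}\le q\le\eta\nu$,
\[
\bP(\cF_q)\le(4Knp/q)^q .
\]
\end{lemma}
\begin{proof}
All labelings named in this proof have at most $q$ errors. In the $K$-cluster case their cluster sizes are therefore within a factor $1\pm\eta$ of the true ones.

\paragraph{Geometry.} Let $P_a$ be the matrix whose $j$th row is $u^a_{a_j}$. It is the orthogonal projection onto the span of the cluster indicators of $a$, or onto the span of $a$ in the symmetric case. The $K$-means objective is
\[
J(a)=\sum_j\norm{x_j-\hat\theta^a_{a_j}}^2=\norm{(I-P_a)X}_F^2 .
\]
Define a metric on labelings by
\[
\dist(a,b)=\sum_k\frac{\abs{S^a_k\triangle S^b_k}}{n_k}\quad\text{($K$ clusters)},\qquad
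\dist(a,b)=\frac4n\#\{j:a_j\ne b_j\}\quad\text{(symmetric case)}.
\]
Then $\dist(a,b)\le8\eta$, $\tr P_a=\tr P_b$, and
\begin{equation}\label{eq:geom}
\sum_j\norm{u^a_{b_j}-u^b_{b_j}}^2\ge\frac{\dist(a,b)}{1+\eta},\qquad\norm{P_a-P_b}_F^2\le\frac{2\dist(a,b)}{1-\eta}.
\end{equation}
Indeed, for $K$ clusters the first sum equals $\sum_k\abs{S^a_k\triangle S^b_k}/\abs{S^a_k}$ by \eqref{eq:sym}. Keeping only the terms $k=l$ and using $1-xy\le(1-x)+(1-y)$ on $[0,1]^2$,
\[
\norm{P_a-P_b}_F^2=2K-2\sum_{k,l}\frac{\abs{S^a_k\cap S^b_l}^2}{\abs{S^a_k}\abs{S^b_l}}\le2\sum_k\Big(\frac{\abs{S^a_k\setminus S^b_k}}{\abs{S^a_k}}+\frac{\abs{S^b_k\setminus S^a_k}}{\abs{S^b_k}}\Big).
\]
In the symmetric case the two left sides in \eqref{eq:geom} equal $\dist(a,b)$ and $2-2(1-\dist(a,b)/2)^2$.

Next let $V_a=(I-P_a)M$. We claim that
\begin{equation}\label{eq:signal}
(1-2\eta)H(a)\Gamma^2\le\norm{V_a}_F^2\le\lambda^2H(a)\Gamma^2 .
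\end{equation}
The matrix with rows $\theta_{a_j}$ is fixed by $P_a$. So $V_a=(I-P_a)U$, where $U$ has rows $\theta_{z_j}-\theta_{a_j}$. Exactly $H(a)$ of these rows are nonzero, and their norms lie in $[\Gamma,\lambda\Gamma]$. The principal submatrix of $P_a$ on these rows is positive semidefinite with trace at most $2H(a)/\nu\le2\eta$. Hence $\norm{P_aU}_F^2\le2\eta\norm U_F^2$, which proves \eqref{eq:signal}.

\paragraph{Descent along the path.} Put $\mu=(0.9\tr\Sigma-60q\Gamma^2)_+$. Let $\cE_q$ be the event that
\[
\norm{\hat\theta^a_k-\hat\theta^b_k}^2\ge\mu\norm{u^a_k-u^b_k}^2\qquad\text{for all }a,b,k .
\]
The vector $\hat\theta^a_k-\hat\theta^b_k$ is Gaussian with covariance $\norm{u^a_k-u^b_k}^2\Sigma$. Lemma~\ref{lem:gauss}(ii) with $x=6q\Gamma^2$ and Lemma~\ref{lem:count} give $\bP(\cE_q^c)\le e^{-q\Gamma^2}$.

Call $a\to b$ a \emph{partial step} if $b$ is obtained by making some, or all, of the label changes of a Lloyd step from $a$. For a partial step, on $\cE_q$,
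\begin{equation}\label{eq:descent}
J(a)\ge\sum_j\norm{x_j-\hat\theta^a_{b_j}}^2=J(b)+\sum_j\norm{\hat\theta^a_{b_j}-\hat\theta^b_{b_j}}^2\ge J(b)+\frac{\mu\dist(a,b)}{1+\eta}.
\end{equation}
The equality is Pythagoras' theorem for $P_b$, and the last inequality uses \eqref{eq:geom}.

On $\cF_q$, take the first step of the sequence that reaches $q$ or more errors. Make its label changes one at a time, and stop when there are exactly $q$ errors. This gives a path of partial steps whose labelings all have at most $q$ errors. Sum \eqref{eq:descent} along it and use the triangle inequality for $\dist$. On $\cF_q\cap\cE_q$ there is thus a pair $(a,b)$ with $H(a)\le\eta q$, $H(b)=q$ and
\begin{equation}\label{eq:pair}
J(a)-J(b)\ge0.8\,\mu\dist(a,b).
\end{equation}

\paragraph{Probability for a fixed pair.} Fix labelings with $H(a)\le\eta q$ and $H(b)=q$. We have
\[
J(a)-J(b)=\norm{V_a}_F^2-\norm{V_b}_F^2+2\ip{V_a-V_b}W+\tr\big(W^\top(P_b-P_a)W\big).
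\]
Write $W=G\Sigma^{1/2}$ with $G$ standard Gaussian. Apply Lemma~\ref{lem:gauss}(i) to the vectorization of $G$, with $v=\frac12(V_a-V_b)\Sigma^{1/2}$ and $Q=\frac14\Sigma\otimes(P_b-P_a)$. Here $\tr Q=0$. By \eqref{eq:geom} and $\tr\Sigma^2\le\tr\Sigma$, we have $2\norm Q\le3\sqrt\eta$ and $\norm Q_F^2\le\tr\Sigma\cdot\dist(a,b)/(8(1-\eta))$. Therefore
\begin{align*}
\log\E e^{(J(a)-J(b))/4}
&\le\frac{\norm{V_a}_F^2-\norm{V_b}_F^2}4+\frac1{1-3\sqrt\eta}\Big(\frac{\norm{V_a-V_b}_F^2}8+\frac{\tr\Sigma\cdot\dist(a,b)}{8(1-\eta)}\Big)\\
&\le-\Big(1-\frac\delta4\Big)\frac{q\Gamma^2}8+\frac{\tr\Sigma\cdot\dist(a,b)}7 .
\end{align*}
The second line holds for small $\eta$, because \eqref{eq:signal} gives $\norm{V_b}_F^2\ge(1-2\eta)q\Gamma^2$ and $\norm{V_a}_F^2\le2\lambda^2\eta\norm{V_b}_F^2$. On the other hand, since $\dist(a,b)\le8\eta$, inequality \eqref{eq:pair} implies
\[
\frac{J(a)-J(b)}4\ge0.18\tr\Sigma\cdot\dist(a,b)-96\eta q\Gamma^2 .
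\]
As $0.18>1/7$, Markov's inequality shows that \eqref{eq:pair} has probability at most $e^{-(1-\delta/2)q\Gamma^2/8}$ for small $\eta$.

\paragraph{Completing the proof.} By Lemma~\ref{lem:count} there are at most $(eKn/q)^q$ choices of $b$. There are at most $(e^{\Gamma^2+1}/\eta)^{\eta q}\le e^{2\eta q\Gamma^2}$ choices of $a$, since $\Gamma^2\ge C$. With $\eta\le\delta/32$ we get
\[
\bP(\cF_q)\le e^{-q\Gamma^2}+(eKnp/q)^q\le(4Knp/q)^q . \qedhere
\]
\end{proof}

\begin{lemma}[Local stability]\label{lem:stable}
For each machine $i$ there is a random variable $\xi_i\ge0$ with $\E\xi_i\le C_3K^2\kappa np$ such that the following holds. Starting from any labeling $a$ with $H(a)\le\eta_0\nu$, any number of Lloyd steps on that machine leads to at most $H(a)/\eta+\xi_i$ errors.
\end{lemma}
\begin{proof}
\emph{Case 1: $\eta\nu<1$.} Then $a=z$. Let $\xi_i=n$ if a Lloyd step changes $z$, and $\xi_i=0$ otherwise. Lemma~\ref{lem:fixed} and $n=\kappa\nu\le\kappa/\eta$ give the bound on $\E\xi_i$.

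\emph{Case 2: $\eta\nu\ge1$ and (S) holds.} By Lemma~\ref{lem:step}, a step from a labeling with $h\le\eta\nu$ errors leaves at most $F_i+h/2$ errors. If $2F_i\le\eta\nu$, all iterates have at most $\max\{H(a),2F_i\}$ errors. Otherwise $n\le2\kappa F_i/\eta$. Take $\xi_i=2\kappa F_i/\eta$.

\emph{Case 3: $\eta\nu\ge1$ and (G) holds.} Let $q_1=\lfloor\eta\nu\rfloor\ge\eta\nu/2$. Let $q^\star$ be the largest $q\in[q_1]$ for which $\cF_q$ occurs, or $0$ if there is none. With $y=4Knp$, Lemma~\ref{lem:escape} gives
\[
\E q^\star\le2y+\sum_{q\ge2y}q(y/q)^q\le2y+y\sum_{q\ge1}2^{-(q-1)}=4y .
\]
Take $\xi_i=nq^\star/q_1\le2\kappa q^\star/\eta$. For an iterate $b$, put $q=\min\{H(b),q_1\}$. If $q\le H(a)/\eta$, then $q\le\eta\nu/4<q_1$, and so $H(b)=q\le H(a)/\eta$. Otherwise $\cF_q$ occurs, and $H(b)\le nq/q_1\le\xi_i$.
\end{proof}

\subsection{Single-Round Progress}

\begin{lemma}\label{lem:amp}
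Let $L$ divide $\tau\ge0$. Suppose $H^{(\tau+1)}\le F+yKd$, where $F,y\ge0$ and $yD\le\eta_0/2$. Then
\[
H^{(t)}\le\sum_i\xi_i+\frac2{\eta_0}\big(\kappa F+\alpha NyD\big)\qquad\text{for all }\tau<t\le\tau+L .
\]
\end{lemma}
\begin{proof}
A machine with $h>\eta_0\nu$ errors at time $\tau+1$ never has more than $n\le\kappa h/\eta_0$ errors. Lemma~\ref{lem:stable} covers the other machines. Hence
\[
H^{(t)}\le\sum_i\xi_i+\kappa H^{(\tau+1)}/\eta_0 ,
\]
and the factor $\kappa$ can be dropped if $H^{(\tau+1)}\le\eta_0\nu$.

If $\alpha m\ge1$, then $\kappa Kd=\alpha ND$ and the claim follows. If $\alpha m<1$, then $Kd=D\nu$. In that case either $H^{(\tau+1)}\le2F$, or $H^{(\tau+1)}\le2yD\nu\le\eta_0\nu$. Both give the claim, since $\nu\le\alpha N$.
\end{proof}

\begin{proof}[Proof of Lemmas~\ref{lem:round2} and~\ref{lem:roundK}]
Apply Lemma~\ref{lem:step} to the full block. It gives the hypothesis of Lemma~\ref{lem:amp} with $F=F_{\rm all}$ and $y=C_2(A^{(\tau)}/\alpha)^2/\Gamma^2$. Take
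\[
\Phi=\frac1N\Big(\sum_i\xi_i+\frac{2\kappa F_{\rm all}}{\eta_0}\Big). \qedhere
\]
\end{proof}

\subsection{Final Statistical Error}

We use the following fact about nonnegative sequences. Let $f,\rho\ge0$ with $2f+\rho\le\eta$. If $x_1\le f+\rho$, and $x_{j+1}\le f+x_j^2/4$ whenever $x_j\le\eta$, then
\begin{equation}\label{eq:rec}
x_j\le2f+\rho^{2^{j-1}}\le\eta\qquad\text{for all }j\ge1 .
\end{equation}
This follows by induction from $(2f+y)^2/4\le2f^2+y^2/2\le f+y^2$.

\begin{proof}[Proof of Theorem~\ref{thm:K}]
The argument covers the symmetric case too. It suffices to take $\delta\le\frac16$ and prove the theorem with $3\delta$ in place of $\delta$. Condition \eqref{eq:snr}, with a larger $C$, implies the condition on $\Gamma$ in Lemma~\ref{lem:roundK}.

Let $F'=F_{\rm all}+\sum_iF_i$ if (S) holds and $\eta\nu\ge1$, and let $F'=F_{\rm all}$ otherwise. Put
\[
\Phi'=\frac1N\Big(\sum_i\xi_i+\frac{4\kappa F'}{\eta_0}\Big)\ge\Phi,\qquad\text{so that}\quad\E\Phi'\le C_4K^2\kappa p .
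\]
By Markov's inequality and \eqref{eq:snr}, with probability at least $1-e^{-\delta\Gamma^2/10}-e^{-\epsilon^2\Gamma^2/128}\ge1-e^{-c\epsilon^2\Gamma^2}$,
\[
2\Phi'\le\exp\Big(-\frac{(1-3\delta)\Gamma^2}{8+\omega}\Big)\le\frac{\eta\alpha}2
\qquad\text{and}\qquad
\frac{2\kappa F_0}{\eta_0\alpha N}\le e^{-\epsilon^2\Gamma^2/256}.
\]
This event does not depend on $L$ or on the initialization. We work on it.

\paragraph{Part (a).} Let $x_R$ be the maximum of $A^{(t)}/\alpha$ over round $R$, and let $f=\Phi'/\alpha$. Take $C_1\ge128/\eta_0$. Lemma~\ref{lem:first}, and Lemma~\ref{lem:amp} with $y=64/(\epsilon\Gamma)^2$, give $x_1\le f+\rho$. For large $C$ we have $\rho\le\eta/2$ and $C_1D/\Gamma^2\le\frac14$. Lemma~\ref{lem:roundK} then gives $x_{R+1}\le f+x_R^2/4$ whenever $x_R\le\eta$. By \eqref{eq:rec},
\[
A^{(t)}\le2\Phi'+\alpha\rho^{2^{R-1}}\le\eta\alpha .
\]

\paragraph{Part (b).} Under (S) we have $C_2Kd/\Gamma^2\le\nu/4$. By part (a) and Lemma~\ref{lem:step}, every aggregation time $\tau\ge L$ satisfies
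\[
H^{(\tau+1)}\le F'+\eta\nu/4 .
\]
Suppose first that $F'\ge\eta\nu/4$ or $\eta\nu<1$. Then $H^{(\tau+1)}\le2F'$; in the second case this is because $H^{(\tau+1)}$ is an integer. Lemma~\ref{lem:amp} with $y=0$ gives $A^{(t)}\le\Phi'$ for all $t>L$.

Otherwise put $f=F'/\nu<\eta/4$ and $x_j=H^{(L+j)}/\nu$, so that $x_1\le f+\eta/4$. If $x_j\le\eta$, Lemma~\ref{lem:step} applies to the next step, whether it is aggregated or local, and gives $x_{j+1}\le f+x_j^2/4$. For an aggregated step we use $\nu\le\alpha N$. For a local step we sum over machines and bound the sum of squares by the square of the sum. Now \eqref{eq:rec}, with $\eta/4$ in place of $\rho$, gives $x_j\le2f+2^{-2^j}$. Hence $A^{(L+j)}\le2\Phi'+2^{-2^j}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
Let $\gamma=1-2A^{(0)}\ge4/r$. On the full block, $\hat\theta^{(0)}=\gamma\theta^\star+W^\top\hat z^{(0)}/N$. By Lemma~\ref{lem:ds}, with probability at least $1-e^{-N/2}$, every $\hat z^{(0)}$ satisfies
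\[
\frac{\norm{W^\top\hat z^{(0)}}}N\le\frac{\norm W}{\sqrt N}\le2+\sqrt{\frac dN}\le2.1\sqrt{1+\frac{9d}N}=\frac{2.1\norm{\theta^\star}}r .
\]
So $\norm{\hat\theta^{(0)}/\gamma-\theta^\star}\le0.3\,\Gamma$. The centers $\pm\hat\theta^{(0)}$ and $\pm\hat\theta^{(0)}/\gamma$ produce the same labels. We may therefore apply the preceding proof with $\epsilon=\frac15$.

Since $\Gamma^2=4r^2(1+9d/N)$ and $D=2d/N$, condition \eqref{eq:snr} holds for large $r$, and $\rho=\mathcal O(r^{-2})$. Finally, $\Gamma^2/8=\norm{\theta^\star}^2/2$, and the hypothesis of part (b) gives (S).
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

Let $Z\sim\cN(0,1)$ and $\Psi(x)=\bP(Z>x)$. Recall that $\log\Psi(x)\sim-x^2/2$ as $x\to\infty$.

\begin{proof}[Proof of Proposition~\ref{prop:kappa}]
Here $\alpha=\frac12$, and $\omega,D\to0$ as $n\to\infty$.

(a) Since $\log\kappa\le\Gamma^2/8$, Lemma~\ref{lem:roundK} applies for large $\Gamma$ and $n$. Use it with $\delta/4$ in place of $\delta$. For large $n$,
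\[
\E\Phi\le4C_1\kappa e^{-(1-\delta/2)\Gamma^2/8}\le4C_1e^{-\delta\Gamma^2/16}.
\]
So $\Phi\le e^{-\delta\Gamma^2/32}$ with probability at least $1-4C_1e^{-\delta\Gamma^2/32}$. The coefficient of the quadratic term tends to $0$ as $n\to\infty$. Starting from $A^{(0)}\le\eta\alpha$, induction over rounds gives $A^{(t)}\le2e^{-\delta\Gamma^2/32}\le\eta\alpha$ for all $t\ge1$.

(b) Take $\theta_1=0$ and $\theta_2=\Gamma$. With probability tending to one, machine $1$ has three properties:
\begin{enumerate}
\item[(i)] the mean of its points is at most $0.1$;
\item[(ii)] at least $0.02n$ of its points belong to cluster $1$ and exceed $2$;
\item[(iii)] for every $y\in[2,\Gamma/2]$, it has points above $y$, and their mean is at most $y+1$.
\end{enumerate}
The first two follow from the law of large numbers, since $\Gamma/\kappa$ is small and $\Psi(2)>0.022$. For (iii), the empirical means of $(x-y)_+$ and $\I\{x>y\}$ are monotone in $y$ and have continuous limits. They therefore converge uniformly on $[2,\Gamma/2]$, whether or not a point equal to $y$ is included. Using $\E(Z-y)_+\le\Psi(y)/y$, their limiting ratio is
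\[
\frac{(\kappa-1)\E(Z-y)_++\E(Z+\Gamma-y)_+}{(\kappa-1)\Psi(y)+\Psi(y-\Gamma)}\le\frac1y+\frac\Gamma{(\kappa-1)\Psi(\Gamma/2)}\le\frac34
\]
for large $\Gamma$. Machine $2$ has the mirror-image properties. Also, with probability tending to one, at least $40\%$ of each cluster lies on each side of its center.

Consider any round. If its first step uses only one distinct center, the error is $\frac12$. Otherwise that step splits the line at a threshold $y$, and by symmetry we may assume $y\le\Gamma/2$. If label $2$ is on the left, the error is at least $\frac15$.

So let label $2$ be on the right. While $y>2$, the left center on machine $1$ is at most $0.1$ by (i), and the right center is at most $y+1$ by (iii). The next local threshold $y'$ thus satisfies $y'-1.1\le(y-1.1)/2$. After at most $\ceil{\log_2\Gamma}\le L-1$ local steps the threshold is at most $2$. At that time, (ii) gives $A^{(t)}\ge0.02n/(2n)$.
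\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:omega}]
Take $\theta_1-\theta_2=\Gamma$, and use the notation of Lemma~\ref{lem:fixed} with $k=1$ and $l=2$. Then $s_2>0$ and $2s_1^2+8s_2^2=8+\omega$. A Lloyd step from $z$ moves the point $j$ whenever $v_1>0$ and $v_1+2v_2<0$. This has probability at least
\[
\pi:=\Psi\Big(\Gamma\big/\sqrt{s_1^2+4s_2^2}\Big)-\Psi(\Gamma/s_1)=\exp\Big(-\frac{(1+o(1))\Gamma^2}{8+\omega}\Big)\qquad(\Gamma\to\infty).
\]
With probability tending to one as $m\to\infty$, the true labeling fails to be a fixed point on at least $\pi m/2$ machines. On each of them, the labelings before and after a local step cannot both be correct. Hence $A^{(t)}+A^{(t+1)}\ge\pi/(2n)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:subg}]
On a machine, write $w_j=\zeta_jg_j$, where $\zeta_j\in\{0,1\}$ is a fair bit and $g_j\sim\cN(0,I_d)$. Call the machine \emph{regular} if two conditions hold:
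\begin{itemize}
\item in each true cluster, the fraction of points with $\zeta_j=1$ lies in $[0.49,0.51]$;
\item all singular values of the $n\times d$ matrix with rows $g_j$ lie in $[0.99\sqrt d,1.01\sqrt d]$.
\end{itemize}
For large $C$, Hoeffding's inequality and Lemma~\ref{lem:ds} show that a machine is regular with probability at least $0.9$. By Hoeffding's inequality again, at least half of the machines are regular with probability at least $1-e^{-m/4}$.

Let $a$ be a labeling of a regular machine with $H(a)\le n/100$. Then $S^a_1$ has at most $0.26n$ points, of which at least $0.1125n$ have $\zeta_j=1$. Also $S^a_2$ has at least $0.74n$ points, of which at most $0.3925n$ have $\zeta_j=1$. Therefore
\[
\norm{W^\top u^a_1}\ge\frac{0.99\sqrt{0.1125}}{0.26}\sqrt{\frac dn}\ge1.27\sqrt{\frac dn},\qquad
\norm{W^\top u^a_2}\le\frac{1.01\sqrt{0.3925}}{0.74}\sqrt{\frac dn}\le0.86\sqrt{\frac dn}.
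\]
Both $M^\top u^a_1$ and $M^\top u^a_2$ lie on the segment between $\theta_1$ and $\theta_2$. Since $0.41\sqrt{d/n}>2\Gamma$, we get $\norm{\theta_1-\hat\theta^a_1}>\norm{\theta_1-\hat\theta^a_2}$. The next local step thus mislabels every noiseless point of cluster $1$, and there are more than $n/100$ of these. So every regular machine has at least $n/100$ errors before or after each local step.
\end{proof}

\section{Comparison of hypotheses for $K$ clusters}\label{app:compare}

Theorem~3.4 of \citet{vzgm} assumes that $\lambda$ is bounded, that $n\gtrsim\log m$, and that
\[
\alpha\ge c_2\sqrt{\frac{K\log N}N},\qquad\nu^\star_{k,i}\ge\frac{c_3}m\sum_{i'}\nu^\star_{k,i'}\ \text{ for all }k,i,\qquad r_K\ge c_5\sqrt{\frac K\alpha}\max\Big\{1,\sqrt{\frac dn}\Big\},
\]
where we take $c_2$ and $c_5$ to be large constants. Its initialization condition is
\[
\Lambda^{(0)}\le\tfrac12-\tfrac4{\sqrt{r_K}}\qquad\text{or}\qquad\lambda G^{(0)}<\tfrac12-\tfrac6{\sqrt{r_K}} .
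\]
Here $G^{(0)}$ is the largest fraction of misclustered points in any true or estimated cluster. We show that these conditions imply ours with $\epsilon=4/\sqrt{r_K}$.

By Lemma~\ref{lem:subg}, with probability at least $1-e^{-N}$ every set $S$ has $\norm{W_S}^2\le(2d+8N)\abs S$. If $G^{(0)}\le\frac12$, every estimated cluster has at least $\alpha N/2$ points, and \eqref{eq:centers} gives $\Lambda^{(0)}\le\lambda G^{(0)}+4/r_K$. On this event the second initialization condition implies the first, which is Assumption~\ref{as:K}.

Next, $\alpha N\ge c_2$ and $\nu\ge c_3\alpha n$. Hence $\kappa\le1/(c_3\alpha)$, and $\Gamma^2\ge r_K^2/\alpha\ge c_5^2c_3Kd/\nu$, which is (S). Finally, $\epsilon^2\Gamma^2=16r_K(1+Kd/N)/\alpha$. In comparison, $\log(K\kappa/\alpha)=\mathcal O(1/\alpha)$ and
\[
D\le\frac{1+Kd/N}{c_3\alpha}\min\Big\{\frac{Kd}n,\frac1\alpha\Big\}\le\frac{1+Kd/N}{c_3\alpha}\sqrt{\frac{Kd}{\alpha n}}\le\frac{r_K(1+Kd/N)}{c_3c_5\alpha}.
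\]
This gives \eqref{eq:snr} for large $c_5$. The condition $n\gtrsim\log m$ is not used.

\end{document}
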